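# Irremovable Bias in Panel Local Projection: What Fixed Effects Cost in Robustness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Panel local projection (LP) is trusted because LP tolerates misspecified dynamics and because its Nickell bias can be corrected. This paper shows that these two advantages are not fully compatible. We study a fixed-horizon impulse response in a stable panel vector autoregression with $N$ independent units and $T$ periods. The errors contain a moving average of norm at most $M$, where $N,T\to\infty$ and $(NT)^{-1/2}\ll M\ll1$. Outside a degenerate case, the minimax rate is $(NT)^{-1/2}+M/\sqrt T+M^2$. The middle term is caused by the fixed effects, and no estimator removes it. We find the first-order endpoints of the identified set at a Gaussian autoregression, and construct one-sided confidence limits that are first-order optimal there, for any ratio of $N$ to $T$. When $T\ll N\ll T^3$ and $M\asymp N^{-1/2}$, the worst-case bias of the split-panel jackknife is $2/\sqrt3$ times the smallest possible. The smallest bias is attained by pairing each date with its mirror image in the sample.

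## 1 Introduction

Estimates of the output lost in a financial crisis commonly come from a panel version of the local projection of Jordà (2005). Two results support this practice.

The first concerns misspecification. If a vector autoregression (VAR) is misspecified by an amount $M$, the bias of LP is only of order $M^2$ (Montiel Olea, Plagborg-Møller, Qian and Wolf, 2024; MPQW hereafter). With $NT$ observations, this *double robustness* suggests that any $M=o((NT)^{-1/4})$ is harmless.

The second concerns the fixed effects (FE). Mei, Sheng and Shi (2026; MSS hereafter) show that the FE estimator of panel LP has a Nickell (1981) bias of order $1/T$. In a correctly specified panel VAR, the split-panel jackknife (SPJ) removes it when $N/T^3\to0$. They recommend SPJ as a correction that keeps the robustness of LP.

This paper asks how much robustness any correction can keep. The obstacle appears in the prototype model of MSS,

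$$y_{i,t}=\mu_i^y+\beta^{(0)}x_{i,t}+u^y_{i,t}.\tag{1}$$

Suppose the crisis measure $x_{i,t}$ looks like a country effect plus white noise. FE then reports a response of about $-\beta^{(0)}/T$ at positive horizons, and SPJ corrects it to about zero. Exactly the same data arise if $x_{i,t}$ reverts slightly against its average over the last $T$ periods. In that economy the true response is about $-\beta^{(0)}/T$, so the correction creates the bias. With $T=36$, the omitted dynamics amount to 1.4% of the innovation variance.

We turn this example into a sharp bound. The setting is a stable panel VAR with independent units and i.i.d. shocks, a fixed horizon, and misspecification of norm at most $M$, where $(NT)^{-1/2}\ll M\ll 1$. Provided that a certain vector of cumulative responses is nonzero, there are three findings.

First, every estimator has worst-case bias of order at least $M/\sqrt T+M^2$. Uniformly centered inference at rate $\sqrt{NT}$ is possible if and only if

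$$M=o\big(\min\{(NT)^{-1/4},\,N^{-1/2}\}\big).\tag{2}$$

Double robustness therefore survives when $N=O(T)$, which includes the leading case of MSS. Its uniform version fails for every method when $N/T\to\infty$.

Second, the bound has an explicit constant, and it is attained. A *mirror correction* yields first-order optimal confidence limits with no restriction on $N/T$.

Third, SPJ has the optimal rate throughout its range $N/T^3\to0$, but it does not have the optimal constant. When $T\ll N\ll T^3$ and $M\asymp N^{-1/2}$, its worst-case bias can be reduced by the factor $\sqrt3/2$ and no further. This factor does not depend on the VAR or the horizon.

**Literature Review and Contributions.** SPJ is due to Dhaene and Jochmans (2015). Chudik, Pesaran and Yang (2018) apply it to weakly exogenous regressors, and Shen, Mei, Sheng and Shi (2026) implement it for panel LP. Herbst and Johannsen (2024) give an analytical correction. Ablay, Xu and Wang (2026) compare panel LP and panel VAR when the shocks are aggregate, which is a different design from ours.

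The closest work on misspecified panels is by Okui (2010), Lee (2012), Galvao and Kato (2014), and Lee, Okui and Shintani (2018). These papers derive and correct the bias of particular estimators for a fixed process with decaying dependence. We bound all estimators, uniformly over a neighborhood of a VAR. The neighborhood comes from Schorfheide (2005) and MPQW, and the latter use it to find the worst-case bias of VAR estimators in time series.

Several ideas are borrowed. Individual effects are known to be hard to separate from persistent dynamics (Arellano, 2003), and Pötscher (2002) uses perturbations near frequency zero to obtain lower bounds. Bias-aware limits and our criterion for comparing them follow Donoho (1994) and Armstrong and Kolesár (2018, 2021). To our knowledge, the threshold (2), the sharp bound, the mirror correction and the efficiency constant of SPJ are new.

**Organization.** Section 2 gives the example, the lower bound and the procedure that attains it. Section 3 compares SPJ with the bound. All proofs are in the Appendix.

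## 2 Models and Theory

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $e_j$ for the $j$th unit vector, and $z_\tau$ for the standard normal $\tau$-quantile. For a matrix series $F(z)=\sum_jF_jz^j$, let $\|F\|^2=\sum_j\|F_j\|^2$. The symbol $\int$ denotes the average over $|z|=1$, and $*$ denotes the conjugate transpose.

### 2.1 Irremovable Bias in the Prototype Model

For $T\ge2$ and $\phi\in[-1,1/2]$, let $x_{i,t}=\mu_i^x+x^\circ_{i,t}$, where $x^\circ_{i,t}$ is the stationary solution of

$$x^\circ_{i,t}=\frac{\phi}{T}\sum_{j=1}^Tx^\circ_{i,t-j}+u^x_{i,t},\qquad u^x_{i,t}\sim\mathcal N\Big(0,1+\frac\phi T\Big),\qquad \mu_i^x\sim\mathcal N\Big(0,1-\frac{\phi}{T(1-\phi)}\Big).$$

Generate $y_{i,t}$ from (1) with standard normal $\mu_i^y$ and $u^y_{i,t}$. All effects and innovations are independent.

**Proposition 1.** *For every $N$, the distribution of $(x_{i,t},y_{i,t})_{1\le i\le N,\,1\le t\le T}$ does not depend on $\phi$. For $1\le h\le T$, the response of $y_{i,t+h}$ to a unit change in $u^x_{i,t}$ is*

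$$\beta^{(h)}=\beta^{(0)}\frac\phi T\Big(1+\frac\phi T\Big)^{h-1}.$$

*The omitted dynamics have relative variance $\operatorname{var}(x^\circ_{i,t})/\operatorname{var}(u^x_{i,t})-1=\phi^2/\{(1-\phi)(T+\phi)\}$.*

The two economies in the Introduction are $\phi=0$ and $\phi=-1$. Equation (1) is correct in both, with a strictly exogenous error. For small $\phi$, a relative variance $M^2\approx\phi^2/T$ moves the response by about $|\beta^{(0)}|M/\sqrt T$. This change is linear in $M$.

### 2.2 The Lower Bound in a Panel VAR

Let $w_{i,t}\in\mathbb R^d$, $d\ge2$, have first entry $x_{i,t}$ and last entry $y_{i,t}$. We observe $N$ units for $T$ periods from the stationary solution of

$$A(L)(w_{i,t}-\mu_i)=H\{I+\alpha(L)\}\varepsilon_{i,t},\qquad A(z)=I-\sum_{s=1}^pA_sz^s,\quad\alpha(z)=\sum_{j\ge1}\alpha_jz^j.\tag{3}$$

Put $\Theta(z)=A(z)^{-1}H\{I+\alpha(z)\}$. The target is the response of $y_{i,t+h}$ to the first shock, scaled so that $x_{i,t}$ rises by one unit:

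$$\beta=e_d'\Theta_he_1\big/e_1'\Theta_0e_1 .$$

The integers $d$, $p\ge1$ and $h\ge0$ are fixed.

**Assumption 1.** (a) The parameter $\vartheta=(A,H)$ lies in a compact set $\mathcal K$, on which $\det A(z)\ne0$ for $|z|\le1$ and $H$ is lower triangular with positive diagonal. (b) The $\varepsilon_{i,t}$ are i.i.d. over $i$ and $t$. Their entries are independent, with mean zero, unit variance, and fourth moments bounded by a fixed constant of at least 3. (c) $\|\alpha\|\le M$.

The effects $\mu_i$ are unrestricted and may be random. Let $\mathcal P$ be the set of all such models. The quantity $\|\alpha\|^2$ is the noise-to-signal ratio of MPQW.

**Assumption 2.** $N\to\infty$, $T\to\infty$, $M\to0$ and $M\sqrt{NT}\to\infty$.

The last condition says that the misspecification may exceed the sampling error, which is the case that motivates LP. Define

$$\delta=M/\sqrt T+M^2,\qquad r=(NT)^{-1/2}+\delta .$$

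Assumption 2 implies $r=o(M)$.

The bound depends on a few functions of $\vartheta$. Let $\Psi(z)=A(z)^{-1}H$, and let $\beta(\vartheta)$ be the response when $\alpha=0$. Define

$$g_j=\Psi_{h-j}'e_d/H_{11}-\beta(\vartheta)e_1\mathbf 1\{j=0\},\qquad g(z)=\sum_{j=0}^hg_jz^j,\qquad D(z)=\tfrac12\{g(z)e_1'+e_1g(z)^*\}.$$

Note that $e_1'g_0=0$. When $\alpha=0$, the LP error is $H_{11}\sum_jg_j'\varepsilon_{i,t+j}$, and $\sigma^2=\|g\|^2$ is the asymptotic variance of LP.

Write $D_0=D(1)$ and $\kappa=\|D_0\|$. Then $\kappa=0$ only if the vector $g(1)$ of cumulative responses vanishes. Let $-\lambda_*$ be the smallest eigenvalue of $D(z)$ over $|z|=1$; Lemma 2 shows that $\lambda_*>0$. The bound is

$$U^+(\vartheta)=\min_{\lambda\ge\lambda_*}\Big\{\lambda M^2+\frac1T\operatorname{tr}P_\lambda^2\Big\},\qquad P_\lambda=(\lambda I+D_0)^{1/2}-\sqrt\lambda\,I.\tag{4}$$

Define $U^-$ in the same way with $-g$ in place of $g$. Lemma 2 gives

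$$U^\pm=\kappa M/\sqrt T+O(M^2),\qquad\text{and}\qquad U^\pm\asymp\delta\ \text{ if }\kappa>0 .$$

A statistic $\bar\beta$ is an *honest upper limit* of level $1-a$ if $\liminf\inf_{\mathbb P\in\mathcal P}\mathbb P(\beta\le\bar\beta)\ge1-a$.

Fix $\vartheta_0$ in the interior of $\mathcal K$ and a positive definite matrix $\Omega$. Let $\mathbb P_0$ be the model with parameter $\vartheta_0$, $\alpha=0$, Gaussian shocks, and i.i.d. effects $\mu_i\sim\mathcal N(0,\Omega)$ independent of the shocks. Write $\beta_0=\beta(\vartheta_0)$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, and evaluate $U^\pm$ and $\sigma$ at $\vartheta_0$.*

*(a) There are Gaussian, invertible, finite-order VARMA models $\mathbb P^+,\mathbb P^-\in\mathcal P$ under which the data have exactly the same distribution as under $\mathbb P_0$, while*

$$\beta(\mathbb P^+)\ge\beta_0+U^+-o(\delta),\qquad\beta(\mathbb P^-)\le\beta_0-U^-+o(\delta).$$

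*(b) For every honest upper limit of level $1-a$ and every $\tau\in(a,1)$, the $\tau$-quantile of that limit under $\mathbb P_0$ is at least*

$$\beta_0+U^++(z_{1-a}+z_\tau)\frac{\sigma}{\sqrt{NT}}-o(r).$$

**Remark 1.** The theorem covers all procedures, including higher-order jackknives, instrumental variables and regressions with many lags. By part (b), an honest procedure must pay $U^+$ even when the VAR is correct.

**Remark 2.** If $M\sqrt T\to0$ and $\kappa>0$, the alternatives in the proof are VAR($T$) models. Each of their lag matrices is within $O(M/\sqrt T)$ of its value under $\mathbb P_0$, as in Proposition 1. For larger $M$, part of the misspecification is placed at lags beyond the sample. If $M\sqrt T\to\infty$, then $U^+\sim\lambda_*M^2$. Formula (4) covers both cases and the transition between them.

### 2.3 Mirror Correction

To eliminate $\mu_i$, an estimator must subtract a weighted average of cross-products at other lags. Against the constraint $\|\alpha\|\le M$, the Cauchy–Schwarz inequality favors equal weights on all *lags*. To cancel $\mu_i$ exactly while keeping the LP variance, we also want equal weights on all *dates*. Pairing the first date with the last, the second with the second to last, and so on, achieves both after a little smoothing.

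Let $n=T-p$, relabel the dates as $1-p,\dots,n$, and put $W_{i,t}=(w_{i,t-1}',\dots,w_{i,t-p}')'$. We first need a pilot estimator. Split $\{1,\dots,n\}$ into three consecutive blocks of nearly equal length, and denote block means by bars. With sums over all units and over the dates in block 2, set

$$(\hat A_1,\dots,\hat A_p)=\sum(w_{i,t}-\bar w_{i,3})(W_{i,t}-\bar W_{i,1})'\Big[\sum(W_{i,t}-\bar W_{i,3})(W_{i,t}-\bar W_{i,1})'\Big]^{-1}.$$

This is a block version of forward and backward demeaning (Arellano and Bover, 1995; Hayakawa, 2009). With $v_{i,t}=\hat A(L)w_{i,t}$, let $\hat H$ be the Cholesky factor of the symmetric part of the corresponding average of $(v_{i,t}-\bar v_{i,3})(v_{i,t}-\bar v_{i,1})'$. If either step is undefined, use a fixed element of $\mathcal K$. Hats denote evaluation at $\hat\vartheta=(\hat A,\hat H)$.

Choose an even integer $k\to\infty$ with $k/T\to0$. For $1\le t,s\le n$, the mirror weights are

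$$\pi_{ts}=k^{-1}\mathbf 1\{(t+s)\bmod n\in\{1,\dots,k\}\}.$$

The matrix $\pi$ is symmetric and its rows sum to one. Let $\tilde u_{i,t}$ be $\hat H^{-1}v_{i,t}$ minus its mean over $t=1,\dots,n$. Reading $t+j$ modulo $n$, define

$$\hat\Gamma(j)=\frac1{Nn}\sum_{i,t}\tilde u_{i,t+j}\tilde u_{i,t}',\qquad\hat\Pi=\frac1{Nn}\sum_{i,t,s}\pi_{ts}\tilde u_{i,t}\tilde u_{i,s}'-\frac{\operatorname{tr}\pi}{n}I,$$

$$\hat\beta(P)=\beta(\hat\vartheta)+\sum_{j=0}^h\hat g_j'\hat\Gamma(j)e_1-\operatorname{tr}\{(\hat D_0+P^2)\hat\Pi\}.$$

Let $\hat\lambda$ solve (4) at $\hat\vartheta$, with associated matrix $\hat P$. The point estimator and the upper limit are

$$\hat\beta^{\rm mir}=\hat\beta(0),\qquad\hat\beta^{\rm up}=\hat\beta(\hat P)+\hat\lambda M^2+z_{1-a}\hat\sigma/\sqrt{NT}.$$

The point estimator does not use $M$. Below, "uniformly" means along every sequence of models in $\mathcal P$, with $\sigma$, $D_0$ and $U^+$ evaluated at the model's own $\vartheta$.

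**Theorem 2.** *Under Assumptions 1 and 2, the following hold uniformly, with $\mathcal Z\overset d\to\mathcal N(0,1)$.*

*(a) The point estimator satisfies*

$$\hat\beta^{\rm mir}-\beta=\frac{\sigma\mathcal Z}{\sqrt{NT}}-\frac1T\sum_{\ell=1}^T\operatorname{tr}(D_0\alpha_\ell)+O_p(M^2)+o_p(r).$$

*The second term is at most $\kappa M/\sqrt T$ in absolute value.*

*(b) The upper limit satisfies*

$$\hat\beta^{\rm up}-\beta\ge(z_{1-a}+\mathcal Z)\frac{\sigma}{\sqrt{NT}}+o_p(r).$$

*(c) If $\alpha=0$, then*

$$\hat\beta^{\rm up}-\beta=U^++(z_{1-a}+\mathcal Z)\frac{\sigma}{\sqrt{NT}}+o_p(r).$$

By (b), $\hat\beta^{\rm up}+\eta r$ is honest for every $\eta>0$, and hence also when $\eta\to0$ slowly enough. By (c), it then attains the bound in Theorem 1(b) for every $\tau\in(a,1)$. Lower limits follow by applying the same construction to $-\beta$.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold.*

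*(a) Among the models in $\mathcal P$ that give each unit's data the same distribution as $\mathbb P_0$, the infimum and supremum of $\beta$ are $\beta_0-U^-+o(\delta)$ and $\beta_0+U^++o(\delta)$.*

*(b) If $\kappa(\vartheta_0)>0$, then $r$ is the minimax rate: the error of $\hat\beta^{\rm mir}$ is uniformly $O_p(r)$, and no estimator has error uniformly $o_p(r)$.*

*(c) If $\kappa(\vartheta_0)>0$, an estimator with median bias uniformly $o((NT)^{-1/2})$ exists if and only if (2) holds. In that case $\sqrt{NT}(\hat\beta^{\rm mir}-\beta)/\sigma\overset d\to\mathcal N(0,1)$ uniformly.*

## 3 Revisiting the Split-Panel Jackknife

### 3.1 Worst-Case Bias

Consider the FE regression of $y_{i,t+h}$ on $x_{i,t}$ and $W_{i,t}$. Suppose it uses $2m$ dates, dropping one if necessary. SPJ is

$$\hat\beta^{\rm spj}=2\hat\beta^{\rm fe}-(\hat\beta_a^{\rm fe}+\hat\beta_b^{\rm fe})/2,$$

where $a$ and $b$ refer to the two halves of the sample. Define $\omega^{\rm spj}_\ell=\min(\ell,2m-\ell)/m^2$ for $0\le\ell\le2m$, and $\omega_\ell^{\rm spj}=0$ for larger $\ell$.

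**Theorem 3.** *Under Assumptions 1 and 2, if $N/T^3\to0$, then uniformly*

$$\hat\beta^{\rm spj}-\beta=\frac{\sigma\mathcal Z}{\sqrt{NT}}-\sum_{\ell\ge1}\omega^{\rm spj}_\ell\operatorname{tr}(D_0\alpha_\ell)+O(M^2)+o_p(r).$$

*The largest absolute value of the second term over $\|\alpha\|\le M$ is $\{2/\sqrt3+o(1)\}\,\kappa M/\sqrt T$.*

SPJ is therefore rate optimal. It loses a constant because it weights the lags by a tent instead of uniformly.

**Remark 3.** If the $\mu_i$ were known, pooled LP would have error $\sigma\mathcal Z/\sqrt{NT}+O_p(M^2)+o_p((NT)^{-1/2})$ uniformly on $\mathcal P$; see Appendix A.5. The term $M/\sqrt T$ is thus due to the fixed effects.

**Remark 4.** MPQW state double robustness for a fixed, absolutely summable lag polynomial multiplied by a vanishing scale. Along such a sequence the second term in Theorem 3 is $o(M/T)$. It is negligible when $M=o((NT)^{-1/4})$ and $N/T^3\to0$. In that range, what is lost is uniformity over the shape of the misspecification.

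### 3.2 Summary and Implications

Let $T\ll N\ll T^3$ and $M\sqrt N\to c\in(0,\infty)$. Then $M^2$ is negligible. By Theorem 1, every estimator has limiting median bias of at least $c\kappa/\sigma$ standard errors under $\mathbb P^+$ or $\mathbb P^-$. The worst case for the mirror estimator is $c\kappa/\sigma$, and the worst case for SPJ is $(2/\sqrt3)c\kappa/\sigma$.

Table 1 evaluates these limits for a simulation design of MSS. It is model (1) with $\beta^{(0)}=-0.6$, an AR(1) regressor with coefficient $0.8$, unit innovation variances and $h=10$. Here $\kappa=2.77$ and $\sigma=1.41$.

**Table 1: Limiting worst-case bias, in standard errors**

| $M\sqrt N$ | Lower bound and mirror estimator | SPJ | Coverage of $\hat\beta^{\rm spj}\pm1.96\,\sigma/\sqrt{NT}$ |
|---|---|---|---|
| 0.25 | 0.49 | 0.57 | 0.91 |
| 0.50 | 0.98 | 1.13 | 0.79 |
| 1.00 | 1.96 | 2.27 | 0.38 |

*Note: The entries evaluate the asymptotic formulas and are not simulation results. With $N=100$, the middle row corresponds to a noise-to-signal ratio of 0.25%.*

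In this regime a better estimator removes at most 13.4% of the worst-case bias of SPJ. The remainder must be covered by a wider interval or excluded by a stronger assumption on the dynamics.

## 4 Conclusion

A correction for the Nickell bias must attribute the common level of a unit's autocovariances either to its fixed effect or to its dynamics. Near a stable VAR, we have measured the resulting ambiguity and constructed procedures that incur nothing more to first order. SPJ comes within a constant factor of the best possible, but when $N/T\to\infty$ no correction keeps the uniform robustness that LP has with known effects.

The analysis assumes a fixed horizon, stationarity, homogeneous dynamics, i.i.d. shocks and no time effects. The confidence limits also require the researcher to supply $M$. We have not studied their finite-sample performance.

## A Technical Appendix

Here $c$ and $C$ denote positive constants that do not depend on $N$, $T$ or $M$. We use two classical results.

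* **Whittle (1963).** If the block Toeplitz matrix formed from proposed autocovariances at lags $0,\dots,T$ is positive definite, then the Yule–Walker VAR($T$) is stable and has exactly these autocovariances.
* **Matrix Fejér–Riesz theorem (Rosenblum, 1968).** A matrix trigonometric polynomial of degree $h$ that is positive semidefinite on $|z|=1$ equals $Q(z)^*Q(z)$ there, for a square matrix polynomial $Q$ of degree at most $h$.

### A.1 Proof of Proposition 1

Put $c_\phi=\phi/\{T(1-\phi)\}$ and consider the autocovariances $\mathbf 1\{j=0\}+c_\phi$ for $|j|\le T$. Their Toeplitz matrix is positive definite because $1+(T+1)c_\phi=(T+\phi)/\{T(1-\phi)\}>0$. Every Yule–Walker coefficient equals $c_\phi/(1+Tc_\phi)=\phi/T$, and the innovation variance is $1+c_\phi-\phi c_\phi=1+\phi/T$.

By Whittle's theorem, these are the autocovariances of $x^\circ_{i,t}$. Hence $(x_{i,1},\dots,x_{i,T})'\sim\mathcal N(0,I+\mathbf 1\mathbf 1')$ for every $\phi$. The moving average coefficients satisfy $\psi_0=1$ and $\psi_j=(\phi/T)\sum_{l<j}\psi_l$ for $1\le j\le T$, which gives the response. The relative variance is $\phi c_\phi/(1+\phi/T)$. ∎

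### A.2 Two Preliminary Lemmas

Let $\Theta$ be any square-summable causal filter with $\Theta_0$ lower triangular and with positive diagonal. Let $\beta$ be its response. Given a reference VAR $\vartheta=(A,H)$, define

$$R=H^{-1}A\Theta=I+\Delta,\qquad u_t=R(L)\varepsilon_t,\qquad\Gamma(\ell)=\mathbb E[u_{t+\ell}u_t'].$$

The matrix $\Delta_0$ is lower triangular, and

$$\Gamma^\circ(\ell):=\Gamma(\ell)-I\mathbf 1\{\ell=0\}=\Delta_\ell+\Delta_{-\ell}'+\sum_j\Delta_{j+\ell}\Delta_j'.\tag{A1}$$

By the Cauchy–Schwarz inequality, any finite set $\mathcal L$ of lags satisfies

$$\sum_{\ell\in\mathcal L}\|\Gamma^\circ(\ell)\|\le2|\mathcal L|^{1/2}\|\Delta\|+|\mathcal L|\,\|\Delta\|^2.\tag{A2}$$

We also use $\sum_jg_j'Se_1=\operatorname{tr}(D_0S)$ for symmetric $S$.

**Lemma 1.** *With $g$ and $D$ evaluated at the reference VAR,*

$$(1+\Delta_{0,11})\{\beta-\beta(\vartheta)\}=\sum_{j=0}^hg_j'\Delta_je_1=\sum_{j=0}^hg_j'\Gamma(j)e_1-\int\operatorname{tr}(D\Delta\Delta^*).$$

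*Proof.* Since $\Theta=\Psi R$, we have $\Theta_{0,11}=H_{11}(1+\Delta_{0,11})$ and

$$e_d'\Theta_he_1/H_{11}=\beta(\vartheta)(1+\Delta_{0,11})+\sum_jg_j'\Delta_je_1.$$

This gives the first equality. For the second, substitute (A1). The terms $g_0'e_1$ and $g_0'\Delta_0'e_1=\Delta_{0,11}g_0'e_1$ vanish. The quadratic terms sum to $\int g^*\Delta\Delta^*e_1$, which is real and therefore equals $\int\operatorname{tr}(D\Delta\Delta^*)$. ∎

**Lemma 2.** *Uniformly on compact sets of stable VARs of a fixed order:*

*(i) $\lambda_*\ge c$ and $\sigma\ge c$;*

*(ii) $\|P_\lambda\|\le\kappa/\sqrt\lambda$, $U^+\ge cM^2$ and $U^+=\kappa M/\sqrt T+O(M^2)$, and the minimizer in (4) is at most $C\delta/M^2$;*

*(iii) $U^+(\vartheta')-U^+(\vartheta)=o(\delta)$ whenever $\vartheta'-\vartheta\to0$.*

*The same statements hold for $U^-$.*

*Proof.* (i) Split $g$ into its first entry $g^1$ and the remaining entries $g^\perp$. The smallest eigenvalue of $D$ is

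$$\tfrac12\Big[\operatorname{Re}g^1-\{(\operatorname{Re}g^1)^2+g^{\perp*}g^\perp\}^{1/2}\Big].$$

The last entry of $g_h$ is $H_{dd}/H_{11}>0$, so $g^\perp$ is not identically zero. Thus $\lambda_*>0$ and $\sigma>0$, and both are continuous in $\vartheta$.

(ii) An eigenvalue $s$ of $D_0$ corresponds to the eigenvalue $s/(\sqrt{\lambda+s}+\sqrt\lambda)$ of $P_\lambda$, and $|s|\le\kappa$. This gives the bound on $\|P_\lambda\|$ and shows that $\operatorname{tr}P_\lambda^2$ is nonincreasing in $\lambda$. It also gives

$$\frac{\kappa^2}{4(\lambda+\kappa)}\le\operatorname{tr}P_\lambda^2\le\frac{\kappa^2}{4(\lambda-\kappa)},$$

where the upper bound requires $\lambda>\kappa$. The lower bound implies $U^+\ge\kappa M/\sqrt T-\kappa M^2$. The choice $\lambda=\lambda_*+\kappa+\kappa/(2M\sqrt T)$ implies $U^+\le\kappa M/\sqrt T+CM^2$. Finally, the minimizer satisfies $\lambda_*M^2\le\lambda M^2\le U^+$.

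(iii) Let $\lambda$ be the minimizer at $\vartheta$. Fix $\eta>0$ and put $\lambda'=\lambda+\eta+\eta/(M\sqrt T)$. The objective at $(\vartheta,\lambda')$ is at most $U^+(\vartheta)+\eta\delta$, and $\lambda'$ is eventually feasible at $\vartheta'$. The function

$$\lambda(\sqrt{\lambda+s}-\sqrt\lambda)^2=s^2\big/(1+\sqrt{1+s/\lambda})^2$$

is uniformly continuous in $(s,1/\lambda)$ on the relevant bounded domain. Replacing $\vartheta$ by $\vartheta'$ therefore changes the objective by $o(1/(\lambda'T))=o(\delta)$. Let $\eta\to0$, and then exchange $\vartheta$ and $\vartheta'$. ∎

### A.3 Proof of Theorem 1

The main step constructs a process whose autocovariances, within the sample, differ from those of a VAR by a constant matrix.

**Lemma 3.** *Let $\vartheta$ range along a sequence of VAR($q$) parameters that converges to a stable VAR($q$) with nonsingular $H$. Let $T\to\infty$ and $M\to0$, and fix $\eta>0$. For large $T$ there are a symmetric matrix $S=O(\delta)$ and a real, stable, invertible, rational filter $R=I+\Delta$ such that:*

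*(i) at lags $0,\dots,T$, the autocovariances of $\Psi(L)R(L)\varepsilon_t$ equal those of $\Psi(L)\varepsilon_t$ plus $\Psi(1)S\Psi(1)'$;*

*(ii) $\Delta_0$ is lower triangular, $\Delta_0=O(\delta)$, and $\|\Delta\|^2=M^2+o(M^2)$;*

*(iii) the response of $\Psi R$ is at least $\beta(\vartheta)+U^+(\vartheta)-2\eta M^2-o(\delta)$.*

*Proof.* Constants may depend on $\eta$.

*Step 1: choice of $S$.* Let $\lambda$ minimize the objective in (4) over $\lambda\ge\lambda_*+\eta$. Put

$$G=P_\lambda/\sqrt\lambda,\qquad S=G/T,\qquad\Xi=G^2(I+G)^{-1}/T .$$

Since $I+G=(I+D_0/\lambda)^{1/2}$, we have $cI\le I+G\le CI$.

All these matrices commute with $D_0$. Working with one eigenvalue at a time, the derivative of the objective in $\lambda$ is $M^2-\operatorname{tr}\Xi$. Hence $M_2^2:=M^2-\operatorname{tr}\Xi\ge0$, and $M_2=0$ unless $\lambda=\lambda_*+\eta$. In particular $\|G\|^2\le CTM^2$, so $S=O(M/\sqrt T)$.

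From $D_0=\lambda G(2I+G)$ and $S-\Xi=G(I+G)^{-1}/T$, we get $D_0(S-\Xi)=P_\lambda^2/T+\lambda\Xi$. Therefore

$$\operatorname{tr}\{D_0(S-\Xi)\}+(\lambda_*+\eta)M_2^2=\lambda M^2+\operatorname{tr}P_\lambda^2/T\ge U^+.\tag{A3}$$

*Step 2: dynamics within the sample.* Let $\Sigma_l$ be the covariance matrix of $l\ge q$ consecutive observations of the VAR($q$). Let $\mathbf F_l=\mathbf 1_l\otimes\Psi(1)$. Replace each of the latest $l-q$ observations by its residual $H^{-1}A(L)w_t$. This transformation turns $\Sigma_l$ into $\operatorname{diag}(I,\Sigma_q)$, and turns the corresponding blocks of $\mathbf F_l$ into $I$. Hence

$$J_l:=\mathbf F_l'\Sigma_l^{-1}\mathbf F_l=(l-q)I+J_q,\qquad J_q=O(1).$$

The matrix $\Sigma_{T+1}+\mathbf F_{T+1}S\mathbf F_{T+1}'$ is positive definite if and only if

$$J_{T+1}^{-1}+S=\{I+G+O(1/T)\}/T$$

is positive definite. This holds for large $T$. Whittle's theorem then provides a stable VAR($T$) with the autocovariances required in (i). Write it as $w_t=\Theta^1(L)\varepsilon_t$, where $\Theta^1(z)=\mathcal A(z)^{-1}\Theta^1_0$ and $\Theta_0^1$ is a Cholesky factor. Put $R^1=H^{-1}A\Theta^1=I+\Delta^1$ and $u_t=R^1(L)\varepsilon_t$. Then

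$$\Gamma(j)=I\mathbf 1\{j=0\}+S\qquad\text{for }|j|\le T-q.\tag{A4}$$

The predictable part $v_t=\sum_{j\ge1}\Delta^1_j\varepsilon_{t-j}$ is the projection of $u_t$ on $\mathbf w=(w_{t-1}',\dots,w_{t-T}')'$. Drop the subscript $T$ from $\Sigma_T$, $\mathbf F_T$ and $J_T$, and let $s_t=\mathbf F'\Sigma^{-1}\mathbf w$. We have $\operatorname{cov}(u_t,\mathbf w)=S\mathbf F'$ and $\operatorname{cov}(s_t,\mathbf w)=(I+JS)\mathbf F'$. It follows that

$$v_t=S(I+JS)^{-1}s_t,\qquad\operatorname{var}(v_t)=S(J^{-1}+S)^{-1}S=\Xi+O(M^2/T).$$

By the transformation above, $s_t$ equals $\sum_{j=1}^{T-q}u_{t-j}$ plus a bounded linear function of the $q$ earliest observations in $\mathbf w$. Thus $s_{t+j}-s_t$ has bounded variance for $j\le h$. Since $S(I+JS)^{-1}=O(M/\sqrt T)$, we obtain $\mathbb E[v_{t+j}v_t']=\Xi+o(M^2)$ for $0\le j\le h$.

Moreover, $R^1_0R_0^{1\prime}=I+S-\operatorname{var}(v_t)$. As $R^1_0$ is a Cholesky factor, $\Delta^1_0=O(\delta)=o(M)$. We conclude that

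$$\|\Delta^1\|^2=\operatorname{tr}\Xi+o(M^2),\qquad\int\operatorname{tr}(D\Delta^1\Delta^{1*})=\operatorname{tr}(D_0\Xi)+o(M^2).\tag{A5}$$

*Step 3: dynamics beyond the sample.* The infimum of $\int\chi^*D\chi$ over vector functions with $\|\chi\|=1$ is $-\lambda_*$. It can be approached by trigonometric polynomials, which become ordinary polynomials after multiplication by a power of $z$. Because $D$ has real Fourier coefficients, the quadratic form splits over the real and imaginary parts of the coefficients of $\chi$. Since $\vartheta$ converges, we can therefore fix a real polynomial $\chi$, of some degree $b$, such that for large $T$

$$\|\chi\|=1,\qquad\int\chi^*D\chi\le-\lambda_*+\eta .$$

Consider real matrix polynomials $X$ of degree at most $b$ with $X_0$ lower triangular. The derivative at zero of $X\mapsto X+X^*+XX^*$ is a bijection onto the Hermitian trigonometric polynomials of degree at most $b$ with real coefficients. By the inverse function theorem, there is such an $X=O(M^2)$ with

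$$(I+X)(I+X)^*=I-M_2^2\chi\chi^*.$$

Let $\psi(z)=\det\mathcal A(z)$ and $B(z)=z^{dT}\psi(1/z)/\psi(z)$. This function has real coefficients, is analytic on the closed unit disk, and has modulus one on the circle. For an integer $\nu>T+b$, set

$$F=I+X+M_2z^\nu B\chi e_1',\qquad R=R^1F .$$

On the closed disk $F-I=O(M)$, so $R$ is stable and invertible.

On the circle, $FF^*=I+Y+Y^*$ with $Y=M_2z^\nu B\chi e_1'(I+X)^*$. The function

$$B\Theta^{1*}=z^{dT}\,\Theta_0^{1\prime}\operatorname{adj}\mathcal A(1/z)'/\psi(z)$$

contains only nonnegative powers of $z$. Hence $\Theta^1Y\Theta^{1*}$ contains only powers of at least $\nu-b>T$. The filters $\Psi R=\Theta^1F$ and $\Theta^1$ thus have the same autocovariances up to lag $T$. This proves (i), and (A4) continues to hold.

Next, $\Delta=\Delta^1+M_2z^\nu B\chi e_1'$ up to a remainder of norm $O(M^2)$, uniformly in $\nu$. Also $\Delta_0=O(\delta)$ is lower triangular. By the Riemann–Lebesgue lemma, we can take $\nu$ so large that the cross-products of the two leading terms, with weight $I$ or $D$, are at most $M^3$ in absolute value. Then (A5) gives $\|\Delta\|^2=M^2+o(M^2)$, which proves (ii), and

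$$\int\operatorname{tr}(D\Delta\Delta^*)\le\operatorname{tr}(D_0\Xi)-(\lambda_*-\eta)M_2^2+o(M^2).$$

Lemma 1, (A4) and (A3) now give (iii). ∎

We proceed with the theorem. Fix $\zeta\ge0$ and put $\xi=\zeta/(\sigma\sqrt{NT})$. With $A$, $H$ and $g$ taken from $\vartheta_0$, let $\mathbb P_\xi$ be the Gaussian model

$$\{I-\xi g(L)e_1'\}H^{-1}A(L)(w_{i,t}-\mu_i)=\varepsilon_{i,t},\qquad\mu_i\sim\mathcal N(0,\Omega).$$

The matrix $g_0e_1'$ is strictly lower triangular. For small $\xi$, this is therefore a stable VAR($p+h$) with a lower triangular impact matrix. Its parameter $\vartheta_\xi$ tends to $\vartheta_0$, padded with zeros, and its transfer function is $\Psi^\xi=\Psi(I-\xi ge_1')^{-1}$. By Lemma 1, $\beta(\vartheta_\xi)=\beta_0+\xi\sigma^2+O(\xi^2)$.

Fix $\eta\in(0,1)$ and apply Lemma 3 to $\vartheta_\xi$, with $(1-\eta)M$ in place of $M$. Give the resulting process Gaussian shocks and independent effects with distribution $\mathcal N(0,\Omega-\Psi^\xi(1)S\Psi^\xi(1)')$. This is possible because $S\to0$. The data then have exactly the distribution they have under $\mathbb P_\xi$.

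We check that this model belongs to $\mathcal P$. Its transfer function is $\Psi\tilde R$ with $\tilde R=(I-\xi ge_1')^{-1}R$. Since $\xi=o(M)$, we have $\|\tilde R-I\|\le(1-\eta)M+o(M)$. The model has the form (3) with parameter $(A,H\tilde R_0)\to\vartheta_0$ and $\alpha=\tilde R_0^{-1}(\tilde R-\tilde R_0)$. Eventually this parameter lies in $\mathcal K$ and $\|\alpha\|\le M$.

Replacing $M$ by $(1-\eta)M$ multiplies (4) by at least $(1-\eta)^2$. By Lemmas 2 and 3, the response $\beta^\eta$ of the model satisfies

$$\beta^\eta\ge\beta_0+\zeta\sigma/\sqrt{NT}+U^+(\vartheta_0)-C\eta\delta-o(\delta)-O(\xi^2),\tag{A6}$$

where $C$ does not depend on $\eta$. Taking $\zeta=0$ and letting $\eta\to0$ slowly gives $\mathbb P^+$. The same argument for $-\beta$ gives $\mathbb P^-$. This proves (a).

For (b), take $0<\zeta<z_{1-a}+z_\tau$, and consider the more informative experiment that also reveals the $\mu_i$. Under $\mathbb P_0$, its log likelihood ratio is

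$$\log\frac{d\mathbb P_\xi}{d\mathbb P_0}=\sum_i\sum_{t=p+h+1}^T\Big\{\xi\,\varepsilon_{i,t}'g(L)e_1'\varepsilon_{i,t}-\frac{\xi^2}2\|g(L)e_1'\varepsilon_{i,t}\|^2\Big\}+o_p(1).$$

The remainder comes from the first $p+h$ observations, whose total Kullback–Leibler divergence is $O(N\xi^2)=O(1/T)$. The summands are $h$-dependent, so the ratio converges in distribution to $\mathcal N(-\zeta^2/2,\zeta^2)$.

Let $\bar\beta$ be honest. Then $\limsup\mathbb P_\xi(\bar\beta<\beta^\eta)\le a$. By the Neyman–Pearson lemma, with $\Phi$ the standard normal distribution function,

$$\limsup\mathbb P_0(\bar\beta<\beta^\eta)\le\Phi(\zeta-z_{1-a})<\tau .$$

The $\tau$-quantile of $\bar\beta$ under $\mathbb P_0$ is thus eventually at least $\beta^\eta$. Use (A6), and let $\eta\downarrow0$ and $\zeta\uparrow z_{1-a}+z_\tau$. ∎

### A.4 Proofs of Theorem 2 and Corollary 1

All the estimators are invariant to the effects, so we set $\mu_i=0$ and omit $i$ where possible. Define

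$$\mathcal Z=\frac1{\sigma\sqrt{NT}}\sum_{i=1}^N\sum_{t=1}^T\sum_{j=0}^hg_j'\varepsilon_{i,t+j}\,e_1'\varepsilon_{i,t}.$$

Because $e_1'g_0=0$, the terms are products of distinct pairs of independent variables, so $\mathcal Z$ has mean zero and variance one. The summands are $h$-dependent with bounded fourth moments. Hence $\mathcal Z\overset d\to\mathcal N(0,1)$ uniformly.

Call a scalar series *regular* if it equals $\{f^0(L)+f^1(L)\}\varepsilon_{i,t}$, where $\sup_{|z|=1}\|f^0(z)\|\le C$ and $\|f^1\|\le CM$. Its *leading part* is $f^0(L)\varepsilon_{i,t}$. Bounded linear combinations of finitely many leads and lags of $w_{i,t}$ are regular. The mean of a regular series over a block of length of order $T$ has root mean square $O(T^{-1/2}+M)$.

**Lemma 4.** *Let $X_i$ and $Y_i$ stack $n$ consecutive values of regular series, and let $K$ be an $n\times n$ matrix with operator norm at most $C/n$. Let $\mathcal Q=N^{-1}\sum_iX_i'KY_i$, and let $\mathcal Q^0$ be the same form in the leading parts. Then*

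$$\mathcal Q-\mathbb E\mathcal Q=\mathcal Q^0-\mathbb E\mathcal Q^0+O_p(\delta/\sqrt N),\qquad\mathcal Q^0-\mathbb E\mathcal Q^0=O_p(\|K\|/\sqrt N).$$

*Proof.* Write $X_i=(\mathbb F^0+\mathbb F^1)\varepsilon_i$ and $Y_i=(\mathbb G^0+\mathbb G^1)\varepsilon_i$, where $\varepsilon_i$ stacks all shocks of unit $i$. The matrices $\mathbb F^0$ and $\mathbb G^0$ have bounded operator norms. The matrices $\mathbb F^1$ and $\mathbb G^1$ have Frobenius norms at most $CM\sqrt n$.

Assumption 1(b) gives $\operatorname{var}(\varepsilon_i'\mathbb B\varepsilon_i)\le C\|\mathbb B\|^2$ for any matrix $\mathbb B$. Here $\|\mathbb F^{0\prime}K\mathbb G^0\|\le C\|K\|$, the two mixed products have norm at most $CM/\sqrt n$, and $\|\mathbb F^{1\prime}K\mathbb G^1\|\le CM^2$. Independence across units completes the proof. ∎

Sample covariances at a fixed lag therefore have fluctuations of order $O_p(r)$. Products of block means have $\|K\|=O(1/n)$, and the mirror form has $\|\pi/n\|=(nk)^{-1/2}$. The fluctuations of both are $o_p(r)$.

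Let $A^\dagger$ be the lag polynomial from the population projection of $w_t$ on $W_t$, and put $\vartheta^\dagger=(A^\dagger,H)$. The matrix $\mathbb E[W_tW_t']$ is within $O(M)$ of its value at $\alpha=0$, so it is uniformly positive definite. Thus $A^\dagger-A=O(M)$. Write

$$u^\dagger_t=H^{-1}A^\dagger(L)w_t=\{I+\alpha^\dagger(L)\}\varepsilon_t .$$

Then $\alpha_0^\dagger=0$. Also $\|\alpha^\dagger\|\le\|\alpha\|$, because the projection minimizes $\mathbb E\|u_t^\dagger\|^2=d+\|\alpha^\dagger\|^2$.

The difference $\alpha^\dagger-\alpha=H^{-1}(A^\dagger-A)\Psi(I+\alpha)$ has two parts. One has absolute coefficient sum $O(M)$, and the other has norm $O(M^2)$. For any weights $\omega_\ell=O(1/T)$, it follows that

$$\sum_{\ell=1}^T\omega_\ell(\alpha^\dagger_\ell-\alpha_\ell)=O(M/T+M^2/\sqrt T)=o(\delta).\tag{A7}$$

**Lemma 5.** *Uniformly, $\hat\vartheta-\vartheta^\dagger=O_p(r)$.*

*Proof.* The error in $\hat A$ is $H$ times the average of $(u_t^\dagger-\bar u^\dagger_3)(W_t-\bar W_1)'$, multiplied by the inverse of a matrix equal to $\mathbb E[W_tW_t']+o_p(1)$. We have $\mathbb E[u_t^\dagger W_t']=0$.

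Each remaining term pairs a block mean of $u^\dagger$ with a mean from an earlier block. The shocks of the later block are uncorrelated with the earlier mean. The mean of $\alpha^\dagger(L)\varepsilon_t$ has root mean square at most $M$. Each expectation is therefore $O(M(T^{-1/2}+M))=O(\delta)$, and Lemma 4 gives $\hat A-A^\dagger=O_p(r)$.

In the same way, the average of $(u_t^\dagger-\bar u_3^\dagger)(u_t^\dagger-\bar u_1^\dagger)'$ is $I+O_p(r)$. Using $\hat A$ in place of $A^\dagger$ changes it by $O_p(r)$. Smoothness of the Cholesky factor gives $\hat H-H=O_p(r)$. ∎

The next lemma is the inequality behind the upper limit. In the notation of Section A.2, put

$$\bar\Gamma=\frac1n\sum_{\ell=1}^n\Gamma(\ell),\qquad V=\operatorname{var}\Big(\frac1n\sum_{t=1}^nu_t\Big).$$

**Lemma 6.** *Let the reference VAR lie in a compact set, and let $\|\Delta\|\le1$. For every $\lambda\ge\lambda_*$ and $P=P_\lambda$,*

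$$\lambda\|\Delta\|^2+\int\operatorname{tr}(D\Delta\Delta^*)-\operatorname{tr}\{(D_0+P^2)\bar\Gamma\}+\operatorname{tr}(P^2V)\ge-C\|\Delta\|/n,$$

*where $C$ does not depend on $\lambda$.*

*Proof.* Factor $\lambda I+D=Q^*Q$ with $Q=\sum_{l=0}^hQ_lz^l$. After multiplying $Q$ on the left by a unitary matrix, we may assume that $Q(1)=(\lambda I+D_0)^{1/2}$. Then $2PQ(1)=D_0+P^2$. Since $\|Q\|^2\le C\lambda$ and $\|P\|\le\kappa/\sqrt\lambda$, we have $\|PQ_l\|\le C$.

Let $Y=n^{-1}\sum_{j=h+1}^{h+n}z^jPR$. It contains only powers above $h$, so it is orthogonal to $Q$. Using $Q\Delta=QR-Q$, we obtain

$$0\le\|Q\Delta-Y\|^2=\|Q\Delta\|^2-2\operatorname{Re}\int\operatorname{tr}(QRY^*)+\|Y\|^2 .$$

The first term is $\lambda\|\Delta\|^2+\int\operatorname{tr}(D\Delta\Delta^*)$, and the last is $\operatorname{tr}(P^2V)$. Since $RR^*=\sum_\ell\Gamma(\ell)z^\ell$,

$$\int\operatorname{tr}(QRY^*)=\sum_{l=0}^h\frac1n\sum_{j=h+1}^{h+n}\operatorname{tr}\{PQ_l\Gamma(j-l)\}=\operatorname{tr}\{PQ(1)\bar\Gamma\}+O(\|\Delta\|/n).$$

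The last step uses (A2). For each $l$, the lags $j-l$ differ from $\{1,\dots,n\}$ in at most $2h$ elements, none of which is zero. ∎

*Proof of Theorem 2.* Take $\hat\vartheta$ as the reference VAR. Compute $\Delta$, $\Gamma$, $\bar\Gamma$ and $V$ as population quantities for a fixed reference, and then evaluate them at $\hat\vartheta$. Lemma 5 gives

$$\|\Delta-\alpha^\dagger\|=O_p(r),\qquad\Delta_0=O_p(r),\qquad\|\Delta\|\le M+O_p(r).\tag{A8}$$

Circular shifts and $\pi$ are doubly stochastic. Demeaning therefore subtracts exactly the average outer product of the unit means from each $\hat\Gamma(j)$ and from $\hat\Pi$. For symmetric $P=O_p(1)$, apart from the term in $\operatorname{tr}\pi$, the difference $\hat\beta(P)-\beta(\hat\vartheta)$ is a linear combination of a fixed number of quadratic forms in $(w_t,W_t)$. Its coefficients are $O_p(1)$. We split each form into its fluctuation and its mean.

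By Lemma 4, the fluctuations of the mirror forms and of the products of means are $o_p(r)$. Those of the fixed-lag forms are $O_p(r)$. In the latter we may thus replace $\hat\vartheta$ by $\vartheta$, and each series by its leading part, at a cost of $o_p(r)$. Up to a bounded number of dates per unit, the result is $\sigma\mathcal Z/\sqrt{NT}$. The total fluctuation is therefore $\sigma\mathcal Z/\sqrt{NT}+o_p(r)$.

The mean part of $\hat\Gamma(j)$ is

$$(1-j/n)\Gamma(j)+(j/n)\Gamma(j-n)-V=\Gamma(j)-V+O_p(M/n).$$

The mean part of $\hat\Pi$ is $\sum_\ell\omega_\ell\Gamma^\circ(\ell)-V$, where $\omega_\ell=n^{-1}\sum_{t-s=\ell}\pi_{ts}$.

When $t-s=\ell$, the sum $t+s$ takes each of the values $|\ell|+2,|\ell|+4,\dots,2n-|\ell|$ once. At most $k$ of these values lie in $\{1,\dots,k\}\cup\{n+1,\dots,n+k\}$. Exactly $k/2$ do so when $k\le|\ell|\le n-k$. Hence $0\le\omega_\ell\le1/n$, and $\omega_\ell=1/(2n)$ for all but $O(k)$ of the lags $|\ell|\le n$. By (A2),

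$$\sum_\ell\omega_\ell\Gamma^\circ(\ell)=\tfrac12(\bar\Gamma+\bar\Gamma')+O_p\Big(\frac{\sqrt kM+kM^2}n\Big)=\tfrac12(\bar\Gamma+\bar\Gamma')+o_p(\delta).$$

Lemma 1 gives $\beta-\beta(\hat\vartheta)=O_p(M)$, so $\Delta_{0,11}\{\beta-\beta(\hat\vartheta)\}=o_p(r)$. Collecting terms and using Lemma 1 again,

$$\hat\beta(P)-\beta=\frac{\sigma\mathcal Z}{\sqrt{NT}}+\int\operatorname{tr}(\hat D\Delta\Delta^*)-\operatorname{tr}\{(\hat D_0+P^2)\bar\Gamma\}+\operatorname{tr}(P^2V)+o_p(r).\tag{A9}$$

(a) Set $P=0$. The integral is $O_p(M^2)$. By (A1), (A8) and (A7),

$$\bar\Gamma=T^{-1}\sum_{\ell=1}^T\alpha_\ell+O_p(M^2)+o_p(r).$$

Since $\hat D_0-D_0=o_p(1)$, the expansion follows. The bound $\kappa M/\sqrt T$ is the Cauchy–Schwarz inequality.

(b) Set $P=\hat P$, which is $O_p(1)$ by Lemma 2. By (A9) and Lemma 6,

$$\hat\beta(\hat P)+\hat\lambda M^2-\beta\ge\sigma\mathcal Z/\sqrt{NT}-\hat\lambda(\|\Delta\|^2-M^2)+o_p(r).$$

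Lemma 2(ii) and (A8) give $\hat\lambda(\|\Delta\|^2-M^2)\le C(\delta/M^2)\,O_p(Mr)=o_p(r)$. As $\hat\sigma-\sigma=o_p(1)$, the claim follows.

(c) If $\alpha=0$, then $\|\Delta\|=O_p(r)$. The integral in (A9) is $o_p(r)$, and by (A2) so are $\bar\Gamma$ and $V-I/n$. Hence

$$\hat\beta(\hat P)+\hat\lambda M^2-\beta=\sigma\mathcal Z/\sqrt{NT}+\hat\lambda M^2+\operatorname{tr}\hat P^2/n+o_p(r).$$

By Lemma 2(ii) and (iii), $\hat\lambda M^2+\operatorname{tr}\hat P^2/n=U^+(\vartheta)+o_p(\delta)$. ∎

*Proof of Corollary 1.* (a) Theorem 1(a) shows that the stated endpoints are reached. The set in question does not depend on $N$, so for the converse we may take $N$ so large that $(NT)^{-1/2}=o(\delta)$. The statistic $\hat\beta^{\rm up}$ depends only on within-unit differences, which are independent across units. It therefore has the same distribution under any equivalent model as under $\mathbb P_0$, and equals $\beta_0+U^++o_p(\delta)$ by Theorem 2(c). Theorem 2(b) then gives $\beta\le\beta_0+U^++o(\delta)$. The lower endpoint is symmetric.

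(b) Theorem 2(a) gives the upper bound. If an estimator had error uniformly $o_p(r)$, adding $\eta r$ to it would give an honest upper limit whose median under $\mathbb P_0$ is eventually at most $\beta_0+2\eta r$. Since $U^+\asymp\delta$, for small $\eta$ this contradicts Theorem 1(b) with $a=0.05$ and $\tau=1/2$.

(c) Condition (2) is equivalent to $\delta=o((NT)^{-1/2})$. Sufficiency and normality follow from Theorem 2(a). For necessity, any estimator has the same median under $\mathbb P^+$ and $\mathbb P^-$, whose responses differ by at least $c\delta$. ∎

### A.5 Proof of Theorem 3

In this proof the reference VAR is $\vartheta^\dagger$, so that $u=u^\dagger$ and $\Delta=\alpha^\dagger$. Since $\vartheta^\dagger-\vartheta=O(M)$, evaluating $\sigma$, $D_0$ and $\mathcal Z$ at $\vartheta^\dagger$ changes the stated expansion by $o_p(r)$.

Let $X_t=(x_t,W_t')'$. Let $\gamma$ and $\upsilon_t$ be the coefficient and residual in the population projection of $y_{t+h}$ on $X_t$. Iterating $A^\dagger(L)w_t=Hu_t$ gives, for a bounded vector $\gamma_W$,

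$$y_{t+h}=\beta(\vartheta^\dagger)x_t+\gamma_W'W_t+H_{11}\sum_jg_j'u_{t+j}.$$

The residual of $x_t$ on $W_t$ is $H_{11}u_{1,t}$, where $u_{1,t}=e_1'u_t$, and $\Gamma_{11}(0)=1+O(M^2)$. The Frisch–Waugh theorem and Lemma 1 therefore give

$$\gamma_1=\beta(\vartheta^\dagger)+\sum_jg_j'\Gamma(j)e_1\big/\Gamma_{11}(0)=\beta+O(M^2).$$

This is the double robustness of MPQW. Because $\sum_jg_j'\varepsilon_{t+j}$ is uncorrelated with $X_t$, we also have

$$\upsilon_t=H_{11}\sum_jg_j'u_{t+j}+\gamma_\Delta'X_t,\qquad\gamma_\Delta=O(M).\tag{A10}$$

Let $\Sigma_X=\mathbb E[X_tX_t']$, which is uniformly positive definite. By Lemma 4, in the full sample and in each half, the within Gram matrix is $\Sigma_X+O_p(T^{-1}+r)$. The within covariance of $X_t$ and $\upsilon_t$ is $O_p(T^{-1}+r)$. Replacing each Gram matrix by $\Sigma_X$ thus costs $O_p((T^{-1}+r)^2)$, which is $o_p(r)$ when $N/T^3\to0$.

The first entry of $\Sigma_X^{-1}X_t$ is $u_{1,t}/\{H_{11}\Gamma_{11}(0)\}$. Combining the three regressions,

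$$\hat\beta^{\rm spj}-\gamma_1=\frac1{H_{11}\Gamma_{11}(0)N}\sum_i\Big\{\frac1{2m}\sum_tu_{1,t}\upsilon_t-\frac12(\bar u_{1,a}\bar\upsilon_b+\bar u_{1,b}\bar\upsilon_a)\Big\}+o_p(r).$$

The first term in braces has mean zero. By Lemma 4 and (A10), it contributes $\sigma\mathcal Z/\sqrt{NT}+o_p(r)$. The second term contributes its mean plus $o_p(r)$. The part of this mean that involves $\gamma_\Delta$ is $O(M(T^{-1}+M^2))=o(r)$. Up to the factor $1/\Gamma_{11}(0)$, the rest is

$$-\frac12\sum_{j=0}^h\sum_{\ell\in\mathbb Z}\omega^{\rm spj}_{|\ell-j|}\,g_j'\Gamma(\ell)e_1 .$$

Replacing $|\ell-j|$ by $|\ell|$ changes $O(T)$ weights by at most $h/m^2$ each. By (A2), the error is $O(T^{-2}(1+M\sqrt T+TM^2))=o(r)$. Using (A1), (A7) and $\sum_{\ell\ge1}\omega_\ell^{\rm spj}=1$, what remains is

$$-\sum_{\ell\ge1}\omega^{\rm spj}_\ell\operatorname{tr}\{D_0\Gamma(\ell)\}=-\sum_{\ell\ge1}\omega^{\rm spj}_\ell\operatorname{tr}(D_0\alpha_\ell)+O(M^2)+o(r).$$

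This proves the expansion.

By the Cauchy–Schwarz inequality, the largest absolute value of the last sum is $\kappa M\{\sum_\ell(\omega_\ell^{\rm spj})^2\}^{1/2}$. It is attained when $\alpha_\ell$ is proportional to $\omega_\ell^{\rm spj}D_0$. Finally,

$$\sum_{\ell\ge1}(\omega_\ell^{\rm spj})^2=\frac{2m^3+m}{3m^4}\sim\frac4{3T}.\qquad∎$$

For Remark 3, repeat the argument for the pooled regression with known effects. No block means appear. By Lemma 4, the Gram matrix and the score have errors of order $O_p((NT)^{-1/2}+\delta/\sqrt N)$, and $\delta/\sqrt N=o((NT)^{-1/2}+M^2)$. Together with $\gamma_1=\beta+O(M^2)$, this gives the stated expansion with no restriction on $N/T$.
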